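# The Barrier Threshold and the Optimal Accuracy of Stackelberg Equilibrium Seeking in Clustered Networks with Random Constrained Followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When followers have inequality constraints, the leaders' costs in a multi-leader multi-follower game are in general neither smooth nor convex, and a pure Stackelberg equilibrium need not exist. Distributed algorithms remove the nonsmoothness by an interior-point barrier with parameter $\vartheta$. We ask how large $\vartheta$ can be, and how close to an equilibrium of the constrained game the leaders can get. We consider $m$ leaders, each with $n\ge C\log m$ followers, that interact locally on a graph of polynomial growth. The followers solve strongly convex semialgebraic problems with linear prices and fixed feasible sets, and every cost has an independent random linear term. Strong monotonicity is assumed only for the game with expected responses. For $C\le\vartheta\le c(n/\log m)^2$, with probability at least $1-1/m$, the barrier game has a unique equilibrium, and distributed gradient play converges to it at a linear rate independent of $m$, $n$ and $\vartheta$. The limit is an $O(1/\vartheta)$-equilibrium of the constrained game against all deviations. Under an additional explicit condition, which we verify for a cellular pricing network, these orders are optimal. With probability tending to one as $m$ grows, the constrained game has no $c(\log m/n)^2$-equilibrium, and the barrier game with any given $\vartheta\ge C(n/\log m)^2$ has no equilibrium.

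## I. Introduction

In a multi-leader multi-follower (MLMF) Stackelberg game, several leaders compete while anticipating the optimal responses of their followers. Operators that price spectrum and microgrids that supply households are typical leaders. Their followers are numerous, and are constrained by power or capacity limits. A Stackelberg equilibrium (SE) is a profile from which no leader gains by deviating, given that the followers will respond.

Chen and Yi [1] introduced a clustered information structure for such networks, in which a leader talks only to its own followers and to neighboring leaders. They gave a distributed seeking algorithm for smooth games with convex leader problems and a strictly or strongly monotone pseudo-gradient. For constrained followers they proposed a barrier with parameter $\vartheta$, and bounded the resulting cost error by $O(\vartheta^{-1/2})$. Their experiments show convergence deteriorating as $\vartheta$ grows. They leave open whether the barrier game satisfies their hypotheses, and how $\vartheta$ should be chosen.

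The difficulty is that each follower constraint puts a kink into the leaders' costs, and one kink can destroy all equilibria [2]. Existing guarantees therefore rely on convexity of the leaders' composite costs [3], [4] or on a potential [5], [6]. Without such structure, the available results concern stationary points and reformulations [7], [8]. Barrier methods for bilevel optimization [9], [10] treat a single leader, for whom existence is not an issue.

A large heterogeneous population should help, since aggregation over a continuum can restore existence [11]. For finite samples, convergence of equilibria or stationary points is known [12], [13]. This does not determine how close a finite nonconvex game comes to having an equilibrium. Shapley–Folkman arguments [14] give approximate equilibria when each optimizing player has a small influence, which is not the case for leaders. Local obstructions to pure equilibria in large networks appear, for finite strategy sets, in [15].

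We study the question in a model in the spirit of smoothed analysis [16]. There are $m$ locally interacting leaders with $n$ price-taking followers each, and every cost has a random linear term (Assumptions 1–4). Strong monotonicity is required only of the game with expected responses (Assumption 5). The realized game need not be convex, monotone or potential. Our contributions, for $n\ge C\log m$, are as follows.

1. **Seeking below the threshold.** For $C\le\vartheta\le c(n/\log m)^2$, with probability at least $1-1/m$, barrier gradient play converges from every starting point. Its step size and linear rate do not depend on $m$, $n$ or $\vartheta$. It reaches an $O(1/\vartheta)$-SE of the constrained game in $O(\log\vartheta)$ communication rounds (Theorem 1). Neither linear independence of active constraints nor strict complementarity is needed.

2. **Nonexistence above the threshold.** Suppose that a positive fraction of the clusters satisfy an explicit inequality at an interior mean equilibrium (Assumption 6). Fix $\vartheta\ge C(n/\log m)^2$, where $\vartheta=\infty$ means the constrained game. With probability at least $1-Cm^{-c}$, there is no $c(\log m/n)^2$-SE (Theorem 2). The best accuracy therefore has order $(\log m/n)^2$, and the distributed algorithm attains it.

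3. **An application.** We verify all the assumptions for a randomized ring version of the cellular pricing game of [1]. Its mean game has a strongly convex quadratic potential, and yet the realized game typically has no SE on a large ring.

Section II formulates the game, and Section III describes the algorithm. Section IV states the results, Section V treats the example, and Section VI concludes. The proofs are in the Appendix.

### A. Notation and Preliminaries

We write $\|\cdot\|$ for Euclidean and induced norms, $D$ for derivatives, $\Pi_\Omega$ for projection onto $\Omega$, and $t_+=\max\{t,0\}$. A point $x\in\Omega$ solves $\mathrm{VI}(\Omega,\Psi)$ if $\langle\Psi(x),x'-x\rangle\ge0$ for all $x'\in\Omega$. For closed convex $\Omega$ and any $\beta>0$, this is equivalent to $x=\Pi_\Omega(x-\beta\Psi(x))$. If $\Psi$ is continuous and strongly monotone, there is exactly one solution [17].

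The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameters $\mu,L$ below, and also on $\gamma$ when Assumption 6 is used. They never depend on $m$, $n$ or $\vartheta$. Any further dependence is shown by a subscript. Probability spaces are complete, so projections of Borel events are measurable.

A set is *semialgebraic of complexity at most $L$* if it is a Boolean combination of sign conditions on at most $L$ polynomials of degree at most $L$. The same term applies to a function through its graph. We use four standard facts.

- **(F1)** A set defined from semialgebraic sets of bounded complexity and dimension by a first-order formula of bounded length is semialgebraic of bounded complexity. The bound does not depend on the coefficients [18].
- **(F2)** Let $Z$ be the zero set of a nonzero polynomial, and let $0<\rho\le1$. The part of a ball of radius $R$ within distance $\rho$ of $Z$ has volume $O(\rho)$. The constant depends only on $R$, the degree and the dimension [19].
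- **(F3)** Let $e,J$ be defined on a closed subset of a Euclidean space. Suppose that, on this set, $\|e\|,\|J\|\le\eta$, $J$ is $\eta$-Lipschitz, and $\|e(u)-e(u')-J(u')(u-u')\|\le\eta\|u-u'\|^2$. Then $e$ extends to a $C^1$ function whose derivative extends $J$, with the same bounds up to a factor depending only on the dimensions. This is Whitney's extension theorem [20, Ch. VI].
- **(F4)** A $\nu$-self-concordant barrier $\phi$ for a convex body satisfies $\langle\nabla\phi(y),y'-y\rangle\le\nu$ for all $y'$ in the body. It also satisfies $|D^3\phi(y)[u_1,u_2,u_3]|\le2\prod_k\langle\nabla^2\phi(y)u_k,u_k\rangle^{1/2}$ [21, Ch. 4].

## II. Problem Formulation

### A. Networked MLMF Stackelberg Games

The leaders $\mathcal I_L=\{1,\dots,m\}$, $m\ge2$, are the vertices of a connected undirected graph $\mathcal G$. Let $\mathcal N_j=\{k:\operatorname{dist}(j,k)\le1\}$. Leader $j$ chooses $x^j\in\Omega_j$. Put $\Omega=\prod_j\Omega_j$ and $U_h=\prod_{k\in\mathcal N_h}\Omega_k$.

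Leader $h$ has a cluster $\mathcal P_h$ of $n$ followers. Follower $i\in\mathcal P_h$ solves
$$
\min_{y\in\Omega_i}\ s^i(y,x):=f^i(y)+\langle P^ix-\xi^i,y\rangle .
\tag{1}
$$
The linear price $P^ix$ depends only on $x^{\mathcal N_h}\in U_h$, and $\xi^i$ is a random preference.

As in [1], the barrier method replaces $s^i$ by $\vartheta s^i+\phi^i$. We index responses by the *width* $w=\vartheta^{-1/2}$ and set
$$
Y^i_w(t)=\operatorname*{argmin}_{y\in\Omega_i}\{f^i(y)+w^2\phi^i(y)-\langle t,y\rangle\},\qquad
z^h_w(x)=\frac1n\sum_{i\in\mathcal P_h}B^iY^i_w(\xi^i-P^ix).
\tag{2}
$$
Here $B^i$ is a matrix, and the barrier term is absent when $w=0$. The aggregate response $z^h_w$ is also regarded as a function on $U_h$.

For any family of responses $\zeta=(\zeta^h)$, the cost of leader $j$ is
$$
\Phi^j[\zeta](x)=\theta^j(x,\zeta(x))-\langle b^j,x^j\rangle ,
$$
where $b^j$ is random. For differentiable $\zeta$, the pseudo-gradient $\Psi[\zeta]$ has blocks
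$$
\Psi_j[\zeta](x)=\nabla_{x^j}\theta^j(x,\zeta(x))+\sum_{h\in\mathcal N_j}D_{x^j}\zeta^h(x)^\top\nabla_{z^h}\theta^j(x,\zeta(x))-b^j .
\tag{3}
$$
Let $\Gamma(\vartheta)$ be the game with costs $\Phi^j[z_w]$, so that $\Gamma(\infty)$ is the constrained game. The random terms are drawn once, before play begins.

**Definition 1.** The *regret* of leader $j$ at $x$ in $\Gamma(\vartheta)$ is
$$
\operatorname{Reg}_j(x)=\Phi^j[z_w](x)-\min_{\tilde x^j\in\Omega_j}\Phi^j[z_w](\tilde x^j,x^{-j}).
$$
The profile $x$ is an *$\varepsilon$-SE* if all regrets are at most $\varepsilon$, and an *SE* if they vanish. Let $\varepsilon^*$ be the least $\varepsilon$ for which $\Gamma(\infty)$ has an $\varepsilon$-SE.

All strategies are pure. Each block $x^j$, $y^i$, $z^h$ has dimension at most $L$. The sets $\Omega_j$ and $\Omega_i$ are compact and convex, have nonempty interior, and lie in the centered ball of radius $L$. Linear equality constraints can be eliminated beforehand.

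**Assumption 1.** Every ball of radius $R$ in $\mathcal G$ has at most $L(1+R)^L$ vertices.

**Assumption 2.** The function $\theta^j$ depends only on $(x^k,z^k)_{k\in\mathcal N_j}$. It is $C^3$, and its derivatives of orders $0$ to $3$ are bounded by $L$.

Only the values of $\theta^j$ on a compact set matter, so polynomial costs are covered after a cutoff. In [1] a cost may depend on every cluster. For bounded $m$ this is included by taking $\mathcal G$ complete and relaying messages over the physical links.

**Assumption 3.** The function $f^i$ is $\mu$-strongly convex and $C^3$ on $\Omega_i$, with derivatives up to order $3$ bounded by $L$. The function $\phi^i$ is an $L$-self-concordant barrier for $\Omega_i$. The maps $\nabla f^i$ and $\nabla\phi^i$ are semialgebraic of complexity at most $L$, and $\|P^i\|,\|B^i\|\le L$.

This covers the quadratic and logarithmic utilities of [1], with the logarithmic barrier of strictly feasible linear or convex quadratic inequalities. Unlike the general formulation in [1], it requires $\Omega_i$ to be independent of $x$.

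**Assumption 4.** All the $\xi^i$ and $b^j$ are independent and have norm at most $L$. Each $b^j$ has a density bounded by $L$. Each $\xi^i$ has a density that is $C^3$ on the whole space, with derivatives of orders $0$ to $3$ bounded by $L$.

Some heterogeneity is necessary. Averaging $n$ identical copies of the follower in the counterexample of [2] leaves that game unchanged.

### B. The Mean Game

Put $\bar z=\mathbb Ez_0$, $\bar\Phi^j=\Phi^j[\bar z]$ and $\bar\Psi=\Psi[\bar z]$. The map $\bar z$ is $C^3$ by Lemma 1 below.

**Assumption 5.** The map $\bar\Psi$ is $\mu$-strongly monotone on $\Omega$.

This condition does not involve $b$. It gives $\langle D\bar\Psi(x)v,v\rangle\ge\mu\|v\|^2$, so each $\bar\Phi^j$ is $\mu$-strongly convex in $x^j$. We write $\bar x=\bar x(b)$ for the unique equilibrium of the mean game.

## III. Algorithm Design

We use the barrier version of the implicit gradient method of [1]. Because interactions are local, a direct exchange between neighbors replaces its consensus loop. Our contribution concerns the choice of $\vartheta$ and the guarantees.

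**Algorithm 1.** Fix $\vartheta$, a step size $\beta$, and $x_0\in\Omega$. At iteration $k$, each leader $j$ proceeds as follows.

1. It exchanges $x^j_k$ with its neighbors and passes $x_k^{\mathcal N_j}$ to its followers.
2. Each $i\in\mathcal P_j$ computes $y^i=Y^i_w(\xi^i-P^ix_k)$. It returns $B^iy^i$ and the matrix $-B^i\big(\nabla^2f^i(y^i)+w^2\nabla^2\phi^i(y^i)\big)^{-1}P^i$.
3. The leader averages these reports to obtain $z^j_w(x_k)$ and $Dz^j_w(x_k)$, and sends both to its neighbors.
4. It evaluates $\Psi_j[z_w](x_k)$ by (3), obtaining $\hat\Psi_{j,k}$, and sets $x^j_{k+1}=\Pi_{\Omega_j}(x^j_k-\beta\hat\Psi_{j,k})$.

We allow inexact inner computations, with $\|\hat\Psi_{j,k}-\Psi_j[z_w](x_k)\|\le\iota$. Every message has bounded dimension, and no player needs to know the distributions.

## IV. Main Results

A barrier spreads each kink over a layer of width $w$, and about $nw$ layers of a cluster cover a given point. The smoothed game resembles the mean game when this number concentrates. Among $m$ clusters, this requires $nw$ to be at least of order $\log m$. Subsections A and B prove that this is sufficient, and Subsection C proves a converse. Assumptions 1–5 are in force throughout.

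### A. Approximation Analysis

**Lemma 1 (Responses).** Let $0\le w'\le w\le1$.

(a) The map $Y^i_w$ is $1/\mu$-Lipschitz, and $\|Y^i_w-Y^i_{w'}\|\le Cw$. If $w>0$, then $Y^i_w$ is $C^2$ and $\|D^2Y^i_w\|\le C/w$. These maps and derivatives are semialgebraic of complexity at most $C$.

(b) The map $u\mapsto\mathbb EY^i_w(\xi^i-P^iu)$ has $C^3$ norm at most $C$. Replacing $w$ by $w'$ changes it by at most $Cw$ in that norm.

*Proof:* See Appendix A. ∎

**Lemma 2 (Increments).** For $i\in\mathcal P_h$, let $g_i$ be real semialgebraic functions whose complexities and absolute values are at most $C$.

(a) If $g_i$ is $C^1$, then $\mathbb E\|\nabla g_i(\xi^i-P^iu)\|\le C$ for $u\in U_h$.

(b) Put $G(u)=n^{-1}\sum_i\big(g_i(\xi^i-P^iu)-\mathbb Eg_i(\xi^i-P^iu)\big)$. Fix $\hat u\in U_h$ and $\eta,w\in(0,1]$. With probability at least $1-C_\eta e^{-c_\eta nw}$,
$$
|G(u)-G(\hat u)|\le\eta(\|u-\hat u\|+w)\quad\text{for all }u\in U_h .
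$$

*Proof:* See Appendix B. ∎

To treat both theorems together, we allow different widths and some deleted followers. A *configuration* consists of widths $w_h\in(0,1]$, a target width $w'\in[0,\min_hw_h]$, and a set $S$ of followers. Let $\zeta^h$ and $\hat z^h$ be $z^h_{w_h}$ and $z^h_{w'}$, respectively, with the terms $i\in S$ omitted from (2). Put
$$
e^h=\zeta^h-\bar z^h,\qquad \delta^h=\hat z^h-\zeta^h .
$$

**Definition 2.** Given $\eta\in(0,1]$, a point $\hat u\in U_h$ is *regular* if, for all $u\in U_h$,
$$
\|e^h(\hat u)\|+\|De^h(\hat u)\|\le\eta,\qquad \|De^h(u)-De^h(\hat u)\|\le\eta\|u-\hat u\|,
\tag{4}
$$
$$
\|\delta^h(u)-\delta^h(\hat u)\|\le C_0w_h(\|u-\hat u\|+w_h).
\tag{5}
$$
A *center* is a solution $\hat x$ of $\mathrm{VI}(\Omega,\Psi[\zeta])$ such that $\hat x^{\mathcal N_h}$ is regular for every $h$.

**Lemma 3 (Regular points).** The constant $C_0$ can be chosen independently of $\eta$ so that the following holds. For every $\eta$ there is $w_\eta\in(0,\eta]$ such that, if $w_h\le w_\eta$ and $|S|\le w_\eta n$, each fixed $\hat u\in U_h$ is regular with probability at least $1-C_\eta e^{-c_\eta nw_h}$.

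*Proof:* See Appendix C. ∎

### B. Convergence Analysis

We localize estimates with exponential weights, following Combes and Thomas [22]. For $\alpha>0$ and a leader $\ell$, put
$$
\|v\|_\ell^2=\sum_je^{-\alpha\operatorname{dist}(j,\ell)}\|v^j\|^2,\qquad
[v]_j^2=\sum_{\operatorname{dist}(k,j)\le2}\|v^k\|^2 .
$$
Write $\langle\cdot,\cdot\rangle_\ell$ for the inner product of the first norm, and $\|\cdot\|_{\ell,2}$ for that norm with $2\alpha$ in place of $\alpha$.

**Lemma 4 (Stability).** (a) There is a constant $\alpha>0$ such that every average $\tilde A$ of Jacobians $D\bar\Psi(x)$, $x\in\Omega$, satisfies
$$
\langle\tilde Av,v\rangle_\ell\ge\tfrac\mu2\|v\|_\ell^2,\qquad \|\tilde Av\|_\ell\le C\|v\|_\ell .
$$
The same holds with $2\alpha$ in place of $\alpha$. Moreover, $\sum_je^{-\alpha\operatorname{dist}(j,\ell)}[v]_j^2\le C\|v\|_\ell^2$.

(b) Let $e^h$ be any $C^1$ functions on $U_h$ that satisfy (4) at $\hat x^{\mathcal N_h}$. Then $E=\Psi[\bar z+e]-\bar\Psi$ satisfies
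$$
\|E_j(\hat x)\|\le C\eta,\qquad\|E_j(x)-E_j(\hat x)\|\le C\eta[x-\hat x]_j\quad(x\in\Omega).
$$

*Proof:* See Appendix D. ∎

From now on $\eta$ is below a small constant. Lemma 3 concerns a fixed point, whereas an equilibrium depends on the followers. A union bound over all points would lose a factor $\log n$. The next result avoids this loss. Its proof repairs the responses outside the regular set, and shows that the equilibrium of the repaired game is unlikely to lie where a repair was made.

**Proposition 1.** Let $\mathcal R_h\subseteq U_h$ be sets of regular points that depend, in a Borel way, only on $(\xi^i)_{i\notin S}$. Suppose that $\mathbb P(u\notin\mathcal R_h)\le\pi_h$ for each fixed $u\in U_h$. Then, with probability at least $1-C\sum_h\pi_h$, there is a center with $\hat x^{\mathcal N_h}\in\mathcal R_h$ for all $h$. Whenever a center exists, it is the only solution of $\mathrm{VI}(\Omega,\Psi[\zeta])$.

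*Proof:* See Appendix E. ∎

**Lemma 5 (Cost of a deviation).** Let $\hat x$ be a center, $x\in\Omega$, $v=x-\hat x$ and $x^j+d\in\Omega_j$. Put $W_j=\max_{h\in\mathcal N_j}w_h$. Then
$$
\begin{aligned}
\Phi^j[\hat z](x^j+d,x^{-j})-\Phi^j[\hat z](x)
={}&\langle\Psi_j[\zeta](\hat x)+\bar\Psi_j(x)-\bar\Psi_j(\hat x),d\rangle+Q_j(x,d)\\
&+O\big((\eta\|d\|+W_j)([v]_j+\|d\|)+W_j^2\big).
\end{aligned}
\tag{6}
$$
Here $Q_j(x,d)=\bar\Phi^j(x^j+d,x^{-j})-\bar\Phi^j(x)-\langle\bar\Psi_j(x),d\rangle$ lies between $\frac\mu2\|d\|^2$ and $C\|d\|^2$. If $\hat z=\zeta$, then $W_j$ may be replaced by $0$.

*Proof:* See Appendix F. ∎

**Theorem 1.** Suppose Assumptions 1–5 hold. There are positive constants $\beta,\vartheta_0,c,C$, depending only on $\mu$ and $L$, such that for each finite $\vartheta\ge\vartheta_0$ the following hold with probability at least $1-Cm\exp(-cn/\sqrt\vartheta)$.

1. The game $\Gamma(\vartheta)$ has exactly one SE $\hat x$.
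2. The profile $\hat x$ is a $(C/\vartheta)$-SE of $\Gamma(\infty)$.
3. For every $x_0\in\Omega$, Algorithm 1 with step size $\beta$ satisfies $\max_j\|x^j_k-\hat x^j\|\le C(e^{-ck}+\iota)$.

In particular, if $\iota\le1/\vartheta$ and $k\ge C\log\vartheta$, then $x_k$ is a $(C/\vartheta)$-SE of $\Gamma(\infty)$. The probability is at least $1-1/m$ when $\vartheta\le c(n/\log m)^2$.

*Proof:* See Appendix G. ∎

**Remark 1.** For fixed $m$, taking $\vartheta=(n/t)^2$ with $t$ large shows that $n^2\varepsilon^*$ is bounded in probability. The gain from deviating is therefore much smaller than the weight $1/n$ of a single follower.

### C. Nonexistence Beyond the Threshold

A converse needs a further hypothesis, since a game with a continuous exact potential always has an SE. Our condition describes one kink placed in the linearized mean game.

Consider a scalar follower of cluster $\ell$ with $\Omega_i=[0,\bar y]$, $f^i=f$, $P^ix=\langle a,x\rangle$ and $B^i=B$. Its response has a kink where $\xi^i=f'(0)+\langle a,x\rangle$. Define
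$$
A=D\bar\Psi(\bar x),\qquad g_j=\frac{\langle\nabla_{z^\ell}\theta^j(\bar x,\bar z(\bar x)),B\rangle}{f''(0)},\qquad \tilde a=\operatorname{col}\big((g_ja^j)_{j\in\mathcal I_L}\big),
$$
$$
\lambda=\max_j\,(-g_j)\langle a^j,A_{jj}^{-1}a^j\rangle,\qquad \chi=\langle a,A^{-1}\tilde a\rangle .
\tag{7}
$$
Here $A_{jj}^{-1}$ is the inverse of the diagonal block $A_{jj}$. A leader with $g_j<0$ sees a concave kink and avoids a band around it, and $\lambda$ measures the widest such band. The number $\chi$ measures how the follower's price moves when all leaders react to its becoming active.

**Assumption 6 (Frustration).** There are $\gamma\in(0,1)$, a deterministic set $\mathcal F$ of at least $\gamma m$ clusters, and deterministic sets $T_\ell\subseteq\mathcal P_\ell$ with $|T_\ell|\ge\gamma n$ for $\ell\in\mathcal F$. The followers in $T_\ell$ are scalar and share data $(f,\bar y,a,B)$ as above, with $\bar y\ge\gamma$. For almost every $b$:

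(a) every $\bar x^j$ is at distance at least $\gamma$ from $\partial\Omega_j$;

(b) for $\ell\in\mathcal F$ and $i\in T_\ell$, the density of $\xi^i$ is at least $\gamma$ within distance $\gamma$ of $f'(0)+\langle a,\bar x\rangle$;

(c) for $\ell\in\mathcal F$, we have $\lambda\ge\gamma$ and $\lambda+\chi\ge\gamma$.

**Theorem 2.** Suppose Assumptions 1–6 hold. There are $c,C>0$, depending only on $\mu,L,\gamma$, with the following property. Let $n\ge C\log m$, and fix $\vartheta\in[C(n/\log m)^2,\infty]$. Then
$$
\mathbb P\Big(\Gamma(\vartheta)\text{ has no }c(\log m/n)^2\text{-SE}\Big)\ \ge\ \max\{c,\ 1-Cm^{-c}\}.
$$

*Proof:* See Appendix H. ∎

The proof aligns the kinks of about $\log m$ followers in one cluster, and shows that the rest of the network cannot compensate. It then counts such local modifications, in the manner of Kesten's pattern theorem [23].

**Corollary 1.** Suppose Assumptions 1–6 hold and $n\ge C\log m$. With probability at least $1-Cm^{-c}$,
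$$
c\Big(\frac{\log m}{n}\Big)^2\le\varepsilon^*\le C\Big(\frac{\log m}{n}\Big)^2 ,
$$
and Algorithm 1, with $\vartheta=c(n/\log m)^2$ and $\iota\le1/\vartheta$, attains the upper bound in $O(\log n)$ iterations.

*Proof:* Apply Theorem 1 with this $\vartheta$, and Theorem 2 with $\vartheta=\infty$. ∎

The lower bound concerns existence. It therefore applies to every algorithm, including centralized ones with unlimited computation.

## V. A Worked Example

We specialize the cellular pricing game of [1] to a ring of $m\ge4$ operators with prices $x^j\in[1/2,3/2]$. Let $n$ be even and $\kappa=1/10$. Each user chooses $y\in[0,1]$, with $f(y)=-\log(1+y)$ and $\phi(y)=-\log y-\log(1-y)$.

Half of the users in cluster $h$ pay the price $x^h$. The other half, the edge users, pay $x^h+\kappa x^{h+1}$. Let $z^h=(z^h_1,z^h_2)$ be the total demands of the two groups divided by $n$. The cost of an operator is minus its revenue:
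$$
\theta^j=-x^j\big(z^j_1+z^j_2+\kappa z^{j-1}_2\big).
$$
Each $\xi^i$ is the sum of a uniform variable on $[-1,1.3]$ and an independent variable with a fixed smooth even density supported in $[-0.1,0.1]$. Each $b^j$ is uniform on $[-b_0,b_0]$.

**Proposition 2.** For a sufficiently small absolute constant $b_0>0$, this game satisfies Assumptions 1–6 with $\mu,L,\gamma$ independent of $m$ and $n$. Its mean game has a strongly convex quadratic potential.

*Proof:* See Appendix I. ∎

On a large ring with $n\ge C\log m$, raising $\vartheta$ thus improves the guaranteed accuracy, with no loss in the guaranteed contraction rate, up to order $(n/\log m)^2$. Beyond a constant multiple of that value, the barrier game typically has no equilibrium to converge to.

## VI. Conclusion

We studied clustered networks with random constrained followers and a strongly monotone mean game. For $n\ge C\log m$, barrier gradient play finds an approximate SE with global regret $O((\log m/n)^2)$ in $O(\log n)$ rounds, with probability at least $1-1/m$. Under the frustration condition, this accuracy and the barrier scale $(n/\log m)^2$ are optimal up to constant factors. We have not made the constants explicit. The results do not cover feasible sets that depend on the leaders' decisions, or dense interactions among a growing number of leaders.

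## Appendix

### A. Proof of Lemma 1

We drop the index $i$. The map $Y_w$ is the gradient of the conjugate of a $\mu$-strongly convex function, so it is $1/\mu$-Lipschitz.

Let $w>0$ and $y_w=Y_w(t)$. Optimality gives $\nabla f(y_w)+w^2\nabla\phi(y_w)=t$ and $\langle\nabla f(y_0)-t,y_w-y_0\rangle\ge0$. By (F4),
$$
\mu\|y_w-y_0\|^2\le\langle\nabla f(y_w)-t,y_w-y_0\rangle=w^2\langle\nabla\phi(y_w),y_0-y_w\rangle\le Lw^2 .
$$
The triangle inequality gives $\|Y_w-Y_{w'}\|\le Cw$.

Put $H=\nabla^2f+w^2\nabla^2\phi$, evaluated at $y_w$. The implicit function theorem gives $DY_w=H^{-1}$ and
$$
\langle D^2Y_w[u_1,u_2],u_3\rangle=-(D^3f+w^2D^3\phi)[H^{-1}u_1,H^{-1}u_2,H^{-1}u_3].
$$
Since $w^2\nabla^2\phi\preceq H$, we have $\langle\nabla^2\phi\,H^{-1}u,H^{-1}u\rangle\le\|u\|^2/(\mu w^2)$. Hence (F4) yields $\|D^2Y_w\|\le L\mu^{-3}+2\mu^{-3/2}/w$.

The optimality conditions and the definition of a derivative are first-order formulas in which $w$ is a coefficient. The complexity bounds follow from (F1).

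For (b), let $\varphi$ be the density of $\xi$. The expectation equals $\int Y_w(t)\varphi(t+Pu)\,dt$. Differentiate $\varphi$ under the integral and use (a). ∎

### B. Proof of Lemma 2

Let $o_\rho(t)$ be the oscillation of $g_i$ on the ball of radius $\rho$ about $t$. If $s$ lies strictly between the infimum and the supremum on this ball, then the ball meets the boundary of $\{g_i>s\}$. By (F1), this boundary lies in the zero set of a nonzero polynomial of bounded degree. The variable $\xi^i-P^iu$ has bounded density and bounded support. Integrating (F2) over $s$ gives
$$
\mathbb E\,o_\rho(\xi^i-P^iu)\le C\rho .
\tag{8}
$$
For $\rho>1$ this bound is trivial. Dividing by $\rho$ and applying Fatou's lemma as $\rho\to0$ proves (a).

For (b), fix $\eta'\in(0,1)$ and $\rho=2^kw$ with $k\ge0$. Cover $\{u\in U_h:\|u-\hat u\|\le\rho\}$ by $C_{\eta'}$ balls of radius $\eta'\rho$ with midpoints $u_l$ in that set. For each $l$, consider the two families
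$$
g_i(\xi^i-P^iu_l)-g_i(\xi^i-P^i\hat u),\qquad o_{L\eta'\rho}(\xi^i-P^iu_l).
$$
Within each family the variables are independent and bounded by $C$. By (8), their mean absolute values are at most $C\rho$ and $C\eta'\rho$, respectively. Their variances are therefore at most $C\rho$.

By Bernstein's inequality, each average is within $\eta'\rho$ of its mean, except with probability $2e^{-c\eta'^2n\rho}$. When this holds for all $l$, we have $|G(u)-G(\hat u)|\le C\eta'\rho$ for $\|u-\hat u\|\le\rho$.

Take $\eta'$ to be a small multiple of $\eta$, and for each $u$ use the least admissible $k$. If $nw\ge1$, the failure probabilities sum over $k$ to at most $C_\eta e^{-c_\eta nw}$. If $nw<1$, the claim is trivial after enlarging $C_\eta$. ∎

### C. Proof of Lemma 3

Write $w=w_h$. Deleted followers are assigned $g_i=0$ whenever Lemma 2 is used.

Apply Lemma 2(b), with tolerance $1$, to the entries of $B^i(Y^i_{w'}-Y^i_w)/w$. Since $\mathbb E\delta^h$ is $Cw$-Lipschitz by Lemma 1(b), this proves (5) with a constant independent of $\eta$.

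By Lemma 1(b), $\mathbb Ee^h$ has $C^2$ norm at most $C(w+|S|/n)$. This is at most $\eta/4$ if $w_\eta$ is small. It remains to prove (4) for $e_0=e^h-\mathbb Ee^h$, with $\eta/2$ in place of $\eta$. Let $\eta'$ be a small multiple of $\eta$.

Hoeffding's inequality gives the bounds on $e_0(\hat u)$ and $De_0(\hat u)$, except with probability $Ce^{-c\eta^2n}$. Lemma 2(b), applied to the entries of $B^iDY^i_wP^i$, gives the increment bound for $\|u-\hat u\|\ge w$.

For $\|u-\hat u\|\le w$, use the entries of $wB^iD^2Y^i_w[P^i\cdot,P^i\cdot]$, which are bounded by Lemma 1. Lemma 2(b) gives
$$
w\|D^2e_0(u)-D^2e_0(\hat u)\|\le C\eta'w .
$$
At $\hat u$ these entries have mean absolute value at most $Cw$, by Lemma 2(a) applied to $DY^i_w$. Bernstein's inequality then gives $w\|D^2e_0(\hat u)\|\le C\eta'w$, except with probability $Ce^{-c\eta'^2nw}$. Thus $\|D^2e_0\|\le C\eta'$ within distance $w$ of $\hat u$. Integrating along a segment finishes the proof. ∎

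### D. Proof of Lemma 4

(a) The blocks $\tilde A_{jk}$ are bounded, and they vanish when $\operatorname{dist}(j,k)>2$. Let $\Lambda$ be the block diagonal matrix with blocks $e^{-\alpha\operatorname{dist}(j,\ell)/2}I$. Degrees are bounded, so $\|\tilde A\|\le C$ and $\|\Lambda\tilde A\Lambda^{-1}-\tilde A\|\le C\alpha$ for $\alpha\le1$. For small $\alpha$, the first claims follow from Assumption 5. The last claim holds because the weights of vertices within distance $2$ are comparable.

(b) By (3), $E_j(x)=H_j(x,e(x),De(x))$, where $H_j$ has boundedly many arguments and $H_j(x,0,0)=0$. By Assumption 2 and Lemma 1(b), $H_j$ is $C^2$, with uniform bounds on bounded sets. Hence $\|D_xH_j(x,p,q)\|\le C(\|p\|+\|q\|)$ on such sets.

By (4), $e^h$ and $De^h$ are bounded by $C\eta$ on $U_h$. For $h\in\mathcal N_j$, their increments from $\hat x$ to $x$ are at most $C\eta[x-\hat x]_j$. Both claims follow from the mean value theorem. ∎

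### E. Proof of Proposition 1

Let $\hat x$ be a center and $x$ any solution. By Lemma 4(b),
$$
0\ge\langle\Psi[\zeta](x)-\Psi[\zeta](\hat x),x-\hat x\rangle\ge(\mu-C\eta)\|x-\hat x\|^2 .
$$
This proves uniqueness.

For existence, condition on all the $\xi^i$. The points of $U_h$ that satisfy (4) form a closed set. Since $U_h$ is convex, $(e^h,De^h)$ satisfies the hypotheses of (F3) on this set. Let $\tilde e^h$ be the extension, or $0$ if the set is empty. It satisfies (4) everywhere, with $C\eta$ in place of $\eta$.

Write $\Psi[\bar z+\tilde e]=F-b$, where $F$ does not depend on $b$. By Lemma 4(b), $F$ is $C$-Lipschitz and $\mu/2$-strongly monotone. Let $x=x(b)$ solve $\mathrm{VI}(\Omega,F-b)$, and put $t=x-F(x)+b$. Then $x=\Pi_\Omega t$, and every block of $t$ has norm at most $C$.

Fix $h$, put $V=\mathcal N_h$, and fix $b$ outside $V$. Let $\Delta$ denote differences between two choices of $b^V$. The two variational inequalities give
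$$
\tfrac\mu2\|\Delta x\|^2\le\langle\Delta b^V,\Delta x^V\rangle\le\|\Delta b^V\|\|\Delta t^V\| .
$$
The identity $b=F(x)+t-x$ gives $\|\Delta b^V\|\le C\|\Delta x\|+\|\Delta t^V\|$. Together these imply $\|\Delta b^V\|\le C\|\Delta t^V\|$.

Thus $b^V$ is a $C$-Lipschitz function of $t^V$. The dimension and the density of $b^V$ are bounded, so
$$
\mathbb P\big(x^V\notin\mathcal R_h\mid\xi\big)\le C\int_{\|t^V\|\le C}\mathbf 1\{\Pi_{U_h}t^V\notin\mathcal R_h\}\,dt^V .
$$
The right side does not depend on the chosen extension, and its expectation is at most $C\pi_h$.

If $x^{\mathcal N_h}\in\mathcal R_h$ for every $h$, then $\tilde e$ and $e$ agree to first order at $x$. In that case $\Psi[\zeta](x)=F(x)-b$, so $x$ is the required center. A union bound over $h$ completes the proof. ∎

### F. Proof of Lemma 5

The gradient of $\Phi^j[\zeta]-\bar\Phi^j$ in $x^j$ is $E_j$. Integrate it along the deviation and use Lemma 4(b). The increment of $\Phi^j[\zeta]$ is then
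$$
\langle\bar\Psi_j(x)+E_j(\hat x),d\rangle+Q_j(x,d)+O\big(\eta\|d\|([v]_j+\|d\|)\big),
$$
where $E_j(\hat x)=\Psi_j[\zeta](\hat x)-\bar\Psi_j(\hat x)$. Next,
$$
\Phi^j[\hat z](x)-\Phi^j[\zeta](x)=\sum_{h\in\mathcal N_j}\Big\langle\int_0^1\nabla_{z^h}\theta^j(x,\zeta(x)+s\delta(x))\,ds,\ \delta^h(x)\Big\rangle .
$$
The integrals are bounded and $C$-Lipschitz, and $\|\delta^h\|\le Cw_h$. By (5), this expression differs from its value at $\hat x$ by at most $CW_j([v]_j+W_j)$. Apply this bound at both $x$ and $(x^j+d,x^{-j})$. ∎

### G. Proof of Theorem 1

Fix a small constant $\eta$, and let $\vartheta_0=w_\eta^{-2}$. Use the configuration $w_h=w=\vartheta^{-1/2}$, $w'=0$, $S=\emptyset$. By Lemma 3 and Proposition 1, a center $\hat x$ exists with probability at least $1-Cme^{-cnw}$.

Apply (6) at $x=\hat x$, where $\langle\Psi_j[\zeta](\hat x),d\rangle\ge0$. Any deviation changes the cost in $\Gamma(\infty)$ by at least
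$$
(\mu/2-C\eta)\|d\|^2-Cw\|d\|-Cw^2\ \ge\ -Cw^2 .
$$
This proves claim 2.

The point $\hat x$ is also a center for $w'=w$. In that case the terms containing $w$ are absent, so $\hat x$ is an SE of $\Gamma(\vartheta)$. Every SE of this smooth game solves the variational inequality. Claim 1 follows from the uniqueness in Proposition 1.

For $v=x-\hat x$ and any $\ell$, Lemma 4 gives
$$
\big\|v-\beta\big(\Psi[\zeta](x)-\Psi[\zeta](\hat x)\big)\big\|_\ell^2\le(1-\beta\mu/2+C\beta^2)\|v\|_\ell^2 .
$$
Projection acts blockwise, so it is nonexpansive in $\|\cdot\|_\ell$. By Assumption 1, the weights have a bounded sum. For a small constant $\beta$ we obtain
$$
\|x_{k+1}-\hat x\|_\ell\le(1-c)\|x_k-\hat x\|_\ell+C\iota,\qquad\|x_0-\hat x\|_\ell\le C .
$$
Since $\|v^\ell\|\le\|v\|_\ell$, claim 3 follows.

Each regret is a $C$-Lipschitz function of boundedly many blocks, which gives the statement about $x_k$. The last statement follows by substituting the bound on $\vartheta$, with its constant $c$ small enough. ∎

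### H. Proof of Theorem 2

Let $\eta$ be a small constant, to be fixed in Step 3. Let $K\ge1$ be an integer with $r:=K/n\le\min\{w_\eta,\gamma\}$, and suppose that $w':=\vartheta^{-1/2}\le\eta r$. In particular, $r\le\eta$. All regrets refer to the full game $\Gamma(\vartheta)$. Let $\mathcal A$ be the event that this game has an $\eta r^2$-SE.

A *pair* $(\ell,S)$ consists of $\ell\in\mathcal F$ and $S\subseteq T_\ell$ with $|S|=K$. Its configuration deletes $S$, has target width $w'$, and has widths
$$
w_h=\min\{\eta\rho_h,\,w_\eta\},\qquad\text{where }\rho_h=r(1+\operatorname{dist}(h,\ell)).
$$
By Assumption 1, $\sum_je^{-\alpha\operatorname{dist}(j,\ell)}\rho_j^2\le Cr^2$. Until $\eta$ is fixed, constants without a subscript do not depend on it. No constant depends on $K$.

**Step 1: Localization.** Suppose that the pair has a center $\hat x$. The variational inequalities for $\hat x$ and $\bar x$ hold blockwise. Add them with weights centered at any leader $k$. Lemma 4 gives
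$$
\tfrac\mu2\|\hat x-\bar x\|_k^2\le\|E(\hat x)\|_k\|\hat x-\bar x\|_k .
$$
Therefore
$$
\max_k\|\hat x^k-\bar x^k\|\le C\eta .
\tag{9}
$$
For small $\eta$, every $\hat x^k$ is at distance at least $\gamma/2$ from the boundary, and so $\Psi[\zeta](\hat x)=0$.

The deleted followers contribute $p(x)=n^{-1}\sum_{i\in S}BY^i_{w'}(\xi^i-\langle a,x\rangle)$. For all values of their preferences, $p$ is bounded by $Cr$ and is $Cr$-Lipschitz. Restoring them therefore changes the left side of (6) by $O(r\|d\|)$. Since $W_j\le2\rho_j$, formula (6) holds for the full game with $\rho_j$ in place of $W_j$.

Minimizing that formula over $d$ gives
$$
\operatorname{Reg}_j(x)\le C\big(\rho_j^2+[x-\hat x]_j^2\big).
\tag{10}
$$
Conversely, for $M\ge1$,
$$
\operatorname{Reg}_j(x)\le M\rho_j^2\ \text{ for all }j\quad\Longrightarrow\quad\|x-\hat x\|_\ell\le C\sqrt M\,r .
\tag{11}
$$
To prove (11), put $v=x-\hat x$ and use the feasible deviation $d=-sv^j$, with $0<s<1$. After division by $s$, Young's inequality gives
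$$
\langle\bar\Psi_j(x)-\bar\Psi_j(\hat x),v^j\rangle\le C(s+\eta)[v]_j^2+CMs^{-3}\rho_j^2 .
$$
Sum with the weights and apply Lemma 4(a). Taking $s$ to be a small constant proves (11).

**Step 2: Three events.** For $i\in T_\ell$, put $\sigma_i(x)=\xi^i-f'(0)-\langle a,x\rangle$. We choose three constants, independent of $\eta$.

- By (11), there is $C_1$ such that every $\eta r^2$-SE $x$ has $[x-\hat x]_j\le C_1r$ for $j\in\mathcal N_\ell$.
- Suppose that $(\ell,S)$ and $(\ell,S')$ have centers $\hat x$ and $\hat x'$. Apply (10) for the second pair at $\hat x'$, and then (11) for the first pair. This gives $|\langle a,\hat x'-\hat x\rangle|\le Cr$. Since $|\chi|$ is bounded, we can fix a constant $C_2>C+|\chi|/2+1$.
- For fixed $x$, the number of $i\in T_\ell\setminus S$ with $|\sigma_i(x)|<C_2r$ has mean at most $2LC_2K$. By Chernoff's bound, there is $C_3$ such that this number exceeds $C_3K$ with probability at most $e^{-K}$.

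For each pair, define the following nested events.

- $\mathcal C_{\ell S}$: a center $\hat x$ exists, and at most $C_3K$ followers $i\in T_\ell\setminus S$ have $|\sigma_i(\hat x)|<C_2r$.
- $\mathcal H_{\ell S}$: in addition, there is a *witness* $x\in\Omega$ with $[x-\hat x]_j\le C_1r$ for $j\in\mathcal N_\ell$, and $\operatorname{Reg}_j(x)\le\eta r^2$ for $j\notin\mathcal N_\ell$.
- $\mathcal D_{\ell S}$: in addition, $|\sigma_i(\hat x)-\chi r/2|\le\eta r$ for all $i\in S$.

Apply Proposition 1, including the counting condition in $\mathcal R_\ell$. With Lemma 3 and Assumption 1, this gives $\mathbb P(\mathcal C_{\ell S})\ge1-\pi$, where
$$
\pi=C_\eta e^{-c_\eta K}+C_\eta me^{-c_\eta n}.
$$
By the choice of $C_1$, we have $\mathcal A\cap\mathcal C_{\ell S}\subseteq\mathcal H_{\ell S}$.

The costs of leaders outside $\mathcal N_\ell$ do not involve cluster $\ell$. Hence $\mathcal H_{\ell S}$, $\hat x$ and $\chi$ do not depend on $(\xi^i)_{i\in S}$. By (9), the interval prescribed for each such $\xi^i$ lies in the range of Assumption 6(b). Consequently,
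$$
\mathbb P(\mathcal D_{\ell S})\ge(2\gamma\eta r)^K\big(\mathbb P(\mathcal A)-\pi\big)_+ .
\tag{12}
$$
By (10), all regrets of a witness are at most $M_0r^2$, for a constant $M_0\ge1$ independent of $\eta$.

**Step 3: The obstruction.** We choose a constant $R\ge1$, and then $\eta$, so that the following holds.

*On $\mathcal D_{\ell S}$, no $x$ satisfies both $\operatorname{Reg}_j(x)\le M_0r^2$ for all $j$ and $\operatorname{Reg}_j(x)\le\eta r^2$ for $\operatorname{dist}(j,\ell)\le R$.*

Suppose that such an $x$ exists. Put $v=(x-\hat x)/r$ and $\sigma=\chi/2-\langle a,v\rangle$. By (11), $\|v\|_\ell\le C$. Hence $[v]_j\le C_R$ whenever $\operatorname{dist}(j,\ell)\le R$.

Fix a constant $C_4\ge1$ that bounds every $\|A_{jj}^{-1}\tilde a^j\|$. For small $\eta$, the deviations $rd$ with $\|d\|\le C_4$ are feasible for these leaders.

For small $|t|$ we have $Y^i_0(f'(0)+t)=t_+/f''(0)+O(t^2)$. For $i\in S$ we have $\sigma_i(x)=r\sigma+O(\eta r)$. Together with Lemma 1(a), this gives
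$$
p(x)=r^2B\sigma_+/f''(0)+O(\eta r^2).
$$
The same holds after the deviation $rd$, with $\sigma-\langle a^j,d\rangle$ in place of $\sigma$.

By (4) and (9), the relevant blocks of $(x,\hat z(x))$ are within $O_R(\eta)$ of $(\bar x,\bar z(\bar x))$. Restoring $S$ therefore adds $r^2g_j\sigma_+ +O_R(\eta r^2)$ to the cost of leader $j$.

Now apply (6), using $W_j\le(R+2)\eta r$ and the Lipschitz continuity of $D\bar\Psi$. After division by $r^2$, we obtain
$$
\langle(Av)_j,d\rangle+\tfrac12\langle A_{jj}d,d\rangle+g_j\big[(\sigma-\langle a^j,d\rangle)_+-\sigma_+\big]\ge-C_R\eta
\tag{13}
$$
for $\operatorname{dist}(j,\ell)\le R$ and $\|d\|\le C_4$.

Let $s=1$ if $\sigma\ge0$, and $s=0$ otherwise. First let $j$ attain the maximum in (7). Then $j\in\mathcal N_\ell$ and $g_j\le-c$. We have $t_+\ge st$ for all $t$, with equality at $t=\sigma$. So (13) implies
$$
\langle(Av)_j-s\tilde a^j,d\rangle+C\|d\|^2\ge-C_R\eta .
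$$
Taking $\|d\|=\sqrt\eta$ in the worst direction gives
$$
\|(Av)_j-s\tilde a^j\|\le C_R\sqrt\eta .
\tag{14}
$$
Next use $t_+\ge(1-s)t$ in (13), together with (14). This gives
$$
(2s-1)\langle\tilde a^j,d\rangle+\tfrac12\langle A_{jj}d,d\rangle+|g_j||\sigma|\ge-C_R\sqrt\eta .
$$
The choice $d=-(2s-1)A_{jj}^{-1}\tilde a^j$ yields
$$
|\sigma|\ge\lambda/2-C_R\sqrt\eta .
\tag{15}
$$

For small $\eta$, it follows that no deviation with $\|d\|\le\sqrt\eta$ changes the sign of $\sigma$. Hence (13) gives (14) for every $j$ with $\operatorname{dist}(j,\ell)\le R$. For all other $j$ we have $\tilde a^j=0$. Therefore
$$
\|Av-s\tilde a\|_{\ell,2}^2\le C_R\eta+e^{-\alpha R}\|Av\|_\ell^2\le C_R\eta+Ce^{-\alpha R}.
$$
Apply Lemma 4(a) to $v-sA^{-1}\tilde a$ in the norm $\|\cdot\|_{\ell,2}$. Since $a$ is supported on $\mathcal N_\ell$,
$$
|\langle a,v\rangle-s\chi|\le C_R\sqrt\eta+Ce^{-\alpha R/2}.
$$
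For both values of $s$, this implies
$$
|\sigma|=(2s-1)\big(\chi/2-\langle a,v\rangle\big)\le-\chi/2+C_R\sqrt\eta+Ce^{-\alpha R/2}.
$$
Combining this with (15) gives $\lambda+\chi\le C_R\sqrt\eta+Ce^{-\alpha R/2}$. For $R$ large and then $\eta$ small, this contradicts Assumption 6(c). From now on $R$ and $\eta$ are fixed and absorbed into the constants.

**Step 4: Counting.** By Step 3, no event $\mathcal D_{\ell S}$ occurs on $\mathcal A$. We claim that at most $e^{CK}$ of these events can occur together.

Suppose that $\mathcal D_{\ell S}$ and $\mathcal D_{\ell'S'}$ both occur. If $\operatorname{dist}(\ell,\ell')>R+1$, the witness for $(\ell',S')$ contradicts Step 3 for $(\ell,S)$. So only boundedly many clusters are involved.

If $\ell'=\ell$, the choice of $C_2$ gives $|\sigma_i(\hat x)|<C_2r$ for every $i\in S'$, where $\hat x$ is the center of $(\ell,S)$. By $\mathcal C_{\ell S}$, all such sets $S'$ lie in one set of size at most $(C_3+1)K$. This proves the claim.

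There are at least $\gamma m(\gamma n/K)^K$ pairs. Summing (12) over them gives
$$
\gamma m(2\gamma^2\eta)^K\big(\mathbb P(\mathcal A)-\pi\big)_+\le e^{CK}\big(1-\mathbb P(\mathcal A)\big).
$$
Thus, for a constant $C_5$ and $N=me^{-C_5K}$,
$$
1-\mathbb P(\mathcal A)\ge(1-\pi)\frac{N}{1+N}.
\tag{16}
$$

Choose $K=\max\{K_0,\lfloor(\log m)/(2C_5)\rfloor\}$, where $K_0$ is a large constant integer. Then $c\log m\le K\le C\log m$ and $N\ge c\sqrt m$.

If $n\ge C\log m$ with $C$ large, the restriction on $r$ holds and $\pi\le\min\{1/2,Cm^{-c}\}$. If also $\vartheta\ge C(n/\log m)^2$, then $w'\le\eta r$. Finally, $\eta r^2\ge c(\log m/n)^2$. The theorem follows from (16). ∎

### I. Proof of Proposition 2

Assumptions 1–4 are immediate, after a cutoff of $\theta^j$. The exact response $Y_0(t)$ is $0$ for $t\le-1$, is $-1/t-1$ on $[-1,-1/2]$, and is $1$ for $t\ge-1/2$.

Every user's price $q$ lies in $[0.5,1.65]$. On this range, integration gives the expected demand $\varphi_0(q_0-q)$, where $\varphi_0=1/2.3$ and $q_0=1.3+\log2$.

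Let $J$ be the adjacency matrix of the ring. Then $\bar\Psi(x)=Ax-\frac12\varphi_0(2+\kappa)q_0\mathbf 1-b$, where
$$
A=A_0(I+\tau J),\qquad A_0=\varphi_0(2+\kappa^2),\qquad\tau=\frac{\kappa}{2(2+\kappa^2)}=\frac1{40.2}.
$$
The matrix $A$ is symmetric, and $A\succeq A_0(1-2\tau)I$. This proves Assumption 5 and the statement about the potential.

Let $\mathcal F$ contain all clusters, and let $T_\ell$ be the set of edge users. First take $b=0$. Every $\bar x^j$ equals $x^\circ=2.1q_0/4.22\approx0.992$, which is interior. The point $f'(0)+\langle a,\bar x\rangle\approx0.091$ lies inside $[-0.9,1.2]$, where the density equals $\varphi_0$.

With coordinate vectors $\mathbf e_j$, we have $a=\mathbf e_\ell+\kappa\mathbf e_{\ell+1}$ and $\tilde a=-x^\circ a'$, where $a'=\mathbf e_\ell+\kappa^2\mathbf e_{\ell+1}$. Hence
$$
\lambda=\frac{x^\circ}{A_0},\qquad\chi=-\frac{x^\circ}{A_0}\langle a,(I+\tau J)^{-1}a'\rangle .
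$$
The ring has no triangles, and $\|J\|\le2$. The Neumann series gives
$$
\langle a,(I+\tau J)^{-1}a'\rangle\le(1+\kappa^3)(1+2\tau^2)-\tau(\kappa+\kappa^2)+\|a\|\|a'\|\frac{(2\tau)^3}{1-2\tau}<0.9997 .
$$
Thus $\lambda+\chi>3\cdot10^{-4}x^\circ/A_0$ for every $m\ge4$.

For general $b$, each $\bar x^j$ moves by at most $b_0/(A_0(1-2\tau))$, and $A$ does not change. Hence $\lambda$ and $\chi$ change by $O(b_0)$, uniformly in $m$. Assumption 6 follows for small $b_0$. ∎
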